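# What Does Augmented Bayesian Compressive Sensing Solve?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Augmented Bayesian compressive sensing (ABCS) estimates a row-sparse matrix from $t$ snapshots of $n$ measurements, learning the correlation between snapshots along with the row variances. It was proposed as a way to find the representation with the fewest nonzero rows. We show that its low-noise limit solves a different problem: it minimizes the number of nonzero rows plus $n/t$ times the rank of the residual. Recovery is therefore governed by the fractional arboricity $\alpha$ of the nonzero rows, the largest ratio of size to rank among their subsets. On every full-spark dictionary, local minimizers approach the true solution if $\alpha<n/t$, while all stationary points stay a fixed distance away if $\alpha>n/t$. Consequently the uniform recovery threshold of ABCS is $2\sqrt n$ rows, to within one, however good or bad the dictionary is. The same quantity gives the exact linear rate of the ABCS iteration, which converges globally in the regime where MUSIC is guaranteed to succeed. Finally, an upper bound on the learned correlation matrix removes the obstruction.

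## 1 Introduction

Consider observations

$$Y=\Phi X_0, \tag{1}$$

where $\Phi\in\mathbb R^{n\times m}$ has $m>n$ unit-norm columns $\phi_i$, and $X_0\in\mathbb R^{m\times t}$ has few nonzero rows. Writing $d(X)$ for the number of nonzero rows of $X$, one would like to solve

$$\min_X d(X)\qquad\text{s.t. } Y=\Phi X. \tag{2}$$

The convex M-Lasso, which minimizes the sum of the row norms, does so under restricted isometry (RIP) conditions [5]. The MUSIC algorithm needs no such conditions, but its guarantee requires linearly independent nonzero rows [6].

Wipf, Yun and Ling [15] sought both advantages by adding a learned $t\times t$ mixing matrix $\Psi$ to Bayesian compressive sensing (BCS) [13]. They state that the resulting ABCS cost has a single stationary point in the MUSIC regime. They state the same, with $\Psi$ held fixed, when the row norms are widely separated. They also assert that a suitable implementation is never worse than M-Lasso.

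These statements concern the avoidance of wrong minima. We ask a prior question: *once $\Psi$ is learned, for which $X_0$ is the right answer a minimum at all, or a possible limit of the algorithm?* It turns out that ABCS does not target (2). It targets

$$\min_X\; d(X)+\frac nt\,\mathrm{rank}[Y-\Phi X]. \tag{3}$$

Thus ABCS prefers to discard any group of sources that outnumbers its rank by a factor larger than $n/t$, however strong those sources are.

Section 2 introduces the measure of coherence that this suggests, and Section 3 recalls the ABCS cost and iteration. Section 4 states our results, Section 5 places them in the literature, and Section 6 gives examples. All proofs are in the Appendix.

## 2 Coherent Sources and Subspace Methods

Let $\Omega$ be the row support of $X_0$ and $k=|\Omega|$. Let $\bar X$ collect the nonzero rows $x_i$, and let $\bar X_B$ collect those indexed by $B$. As in [15], we assume throughout that

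$$\mathrm{rank}[Y]=t\le k<n,\qquad \mathrm{spark}[\Phi]=n+1,$$

so any $n$ columns of $\Phi$ are independent. The standard condition ensuring that $X_0$ uniquely solves (2) is then $2k<n+t$ [3].

The *fractional arboricity* of the rows is

$$\alpha=\alpha(\bar X)\triangleq\max_{\emptyset\ne B\subseteq\Omega}\frac{|B|}{\mathrm{rank}[\bar X_B]}. \tag{4}$$

By Edmonds' theorem [4], $\lceil\alpha\rceil$ is the least number of linearly independent groups into which the sources can be split. In particular, $\alpha=1$ is exactly the MUSIC regime $t=k$. Rescaling rows or invertibly mixing snapshots leaves $\alpha$ unchanged.

Taking $B=\Omega$, and noting that a set of rank $r$ omits at least $t-r$ rows, we obtain

$$k/t\le\alpha\le k-t+1. \tag{5}$$

Rows in general position attain the lower bound. The upper bound is attained when $k-t+1$ rows are parallel. Parallel rows arise when one emitter reaches an array along several paths, or when several sources are active in the same single snapshot.

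## 3 Revisiting Augmented Bayesian Compressive Sensing

For $\Gamma=\mathrm{diag}[\gamma]\succeq0$ and a noise parameter $\lambda$, put

$$\Sigma=\lambda I+\Phi\Gamma\Phi^\top,\qquad W=Y^\top\Sigma^{-1}Y.$$

The cost in [15] is

$$L(\Gamma,\Psi)=\mathrm{tr}\big[(\Psi^\top\Psi)^{-1}W\big]+t\log|\Sigma|+n\log|\Psi^\top\Psi|. \tag{6}$$

It is minimized over $\Psi$ at $\Psi^\top\Psi=W/n$. Up to a constant this leaves

$$\mathcal L(\Gamma)=t\log|\Sigma|+n\log|W|, \tag{7}$$

and the associated estimate is

$$\hat X=\Gamma\Phi^\top\Sigma^{-1}Y. \tag{8}$$

The prescription is to minimize first and then let $\lambda\to0$.

Both (7) and (8) are unchanged when $\Gamma$ and $\lambda$ are scaled together. Moreover, Theorem 1 below implies that $\inf_\Gamma\mathcal L=-\infty$ for every $\lambda>0$. To speak of minimizers we therefore fix the scale and work on the box

$$\mathcal K=\{\Gamma:0\le\gamma_i\le1\}.$$

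Sending $\lambda\to0$ on $\mathcal K$ is the same as fixing $\lambda$ and letting the box grow. A *stationary point* will mean a KKT point on $\mathcal K$. The impossibility results in Theorems 2 and 4 do not use this normalization.

With $\Psi$ eliminated, the reweighted least squares iteration of [15] reads

$$\gamma_i^+=s_i+\frac nt\,\hat x_iW^{-1}\hat x_i^\top,\qquad s_i=\gamma_i-\gamma_i^2\phi_i^\top\Sigma^{-1}\phi_i, \tag{9}$$

where $\hat x_i$ is row $i$ of $\hat X$. (The whitened estimate is printed in [15] as $\hat X\Psi$. Majorizing (6) gives $\hat X\Psi^{-1}$, which we use.) The iteration is unconstrained and preserves positivity of $\gamma$, so it is also defined at $\lambda=0$.

## 4 Analysis

Positive constants $c,C$ may depend on $\Phi$, $X_0$ and any parameter fixed in a statement. They never depend on $\lambda$, $\Gamma$ or the iteration number. We first identify the limiting problem.

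**Theorem 1.** *Let $J^*$ be the optimal value of (3), and let $\Gamma$ minimize $\mathcal L$ on $\mathcal K$. For all small $\lambda>0$:*

*(I) $\mathcal L(\Gamma)=t(J^*-n)\log(1/\lambda)+O(1)$.*

*(II) If all solutions of (3) have the same row support $T$, then $\gamma_i\ge c$ on $T$ and $\gamma_i\le C\lambda$ off $T$.*

*(III) If $X_0$ does not solve (3), then $\|\hat X-X_0\|_{\mathcal F}\ge c$.*

*For fixed $K$, all three conclusions persist if (7) and (8) are computed from $Y+\mathcal E$ with $\|\mathcal E\|_{\mathcal F}\le K\sqrt\lambda$.*

The mechanism is that $\Psi^\top\Psi$ can grow like $1/\lambda$ in selected directions. This declares the corresponding combinations of snapshots to be noise, at a price of $n/t$ rows per direction. By the last sentence of the theorem, dependencies among the rows need only hold to within the noise level.

Deleting the rows in $B$ from $X_0$ changes the objective of (3) by $(n/t)\,\mathrm{rank}[\bar X_B]-|B|$. This points to a threshold at $\alpha=n/t$, and the threshold applies to all stationary points.

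**Theorem 2.** *(I) If $\alpha<n/t$, then for all small $\lambda>0$ there is a local minimizer on $\mathcal K$ with $\|\hat X-X_0\|_{\mathcal F}\le C\lambda$. If also $2k<n+t$, every global minimizer obeys this bound.*

*(II) If $\alpha>n/t$, then $\|\hat X-X_0\|_{\mathcal F}\ge c$ for every $\lambda>0$ and every $\Gamma\succeq0$ satisfying $\gamma_i\,\partial\mathcal L/\partial\gamma_i\le0$ for all $i$.*

Part (II) covers unconstrained stationary points, as well as those under any upper bound on the entries or the trace of $\Gamma$. A better optimizer therefore cannot help.

**Corollary 1.** *Let $n\ge9$. If $k<2\sqrt n-1$, the global minimizers recover every $X_0$ as $\lambda\to0$. If $k\ge2\sqrt n$, every support of size $k$ carries an $X_0$ of rank $\lceil k/2\rceil$ to which Theorem 2(II) applies.*

On a Gaussian dictionary, M-Lasso recovers every $X_0$ with $k$ up to order $n/\log(em/n)$, with high probability [5]. Hence M-Lasso is not a lower bound on the performance of ABCS when the limit in $\lambda$ is taken as [15] prescribes.

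Below the threshold, separation of scales removes all wrong stationary points even though $\Psi$ is learned.

**Theorem 3.** *Fix $\Phi$, $\Omega$ and the row directions $x_i/\|x_i\|_2$, and suppose $\alpha<n/t$. There is a $\nu\in(0,1)$ with the following property. If each nonzero row norm, in decreasing order, is at most $\nu$ times its predecessor, then for all small $\lambda>0$ every stationary point has $\|\hat X-X_0\|_{\mathcal F}\le C\lambda$. When $t=k$, no separation is needed.*

The case $t=k$ is a version of Theorem 1 of [15]. For $t<k$, Theorems 2 and 3 give a dichotomy for separated rows: all stationary points are accurate if $\alpha<n/t$, and none is if $\alpha>n/t$.

We next turn to the iteration. Define

$$\rho=\frac{\alpha t}{n}\,b,\qquad b=\begin{cases}1,&\lambda>0,\\[2pt] \dfrac{m-n}{m-k},&\lambda=0.\end{cases} \tag{10}$$

**Theorem 4.** *Fix $\lambda\ge0$, and assume $m\ge n+k$ if $\lambda=0$. Run (9) from a positive vector $\gamma$, and let $\delta_\ell=\|\hat X_\ell-X_0\|_{\mathcal F}$ be the error at step $\ell$.*

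*(I) If $\rho>1$, then $\limsup\delta_\ell\ge c$ for every initialization.*

*(II) If $\rho<1$, then $\delta_\ell\to0$ whenever initially $\lambda+\max_{j\notin\Omega}\gamma_j\le c\min_{i\in\Omega}\gamma_i$. Moreover, every run with $\delta_\ell\to0$ satisfies $\lim\delta_\ell^{1/\ell}=\rho$.*

*(III) If $t=k$, then $\delta_\ell\to0$ for every initialization.*

The entries of $\Phi$ affect the basin and the transient, but not the rate. For rows in general position the rate is $k/n$ at every $\lambda>0$, and the limit has no regularization bias. Setting $\lambda=0$ only shifts the bottleneck: for $m\ge2n$, matrices with $\rho>1$ exist once $k\ge\sqrt{8n}$. Part (III) supplies the convergent algorithm that [15] assumes in its comparison with MUSIC.

The mechanism behind Theorem 1 also suggests a repair. Let $\mathcal L_R(\Gamma)$ be the minimum of (6) over $\Psi^\top\Psi\preceq RI$. This amounts to clipping the eigenvalues of $W/n$ at $R$.

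**Theorem 5.** *Fix $R>0$, and let $\lambda>0$ be small.*

*(I) If $X_0$ is the unique solution of (2), then every global minimizer of $\mathcal L_R$ on $\mathcal K$ has $\|\hat X-X_0\|_{\mathcal F}\le C\lambda$, whatever the value of $\alpha$.*

*(II) If $R$ exceeds a constant depending on $\Phi$ and $X_0$, then Theorem 3 holds for $\mathcal L_R$ as well.*

The clipped cost thus targets (2) and keeps the MUSIC guarantee.

## 5 Related Analytical and Algorithmic Work

After [15], the closest work is that of Zhang and Rao [18]. Their model has covariance $\Psi^\top\Psi\otimes\Phi\Gamma\Phi^\top+\lambda I$, and they show that its noiseless global minimum is at the sparsest solution. To derive a fast algorithm they substitute $\Psi^\top\Psi\otimes\Sigma$, which is exact at $\lambda=0$. This second covariance is the one underlying (6). Theorem 1 shows that the substitution changes the limiting problem when $\Psi$ is learned freely. Our results do not cover their particular updates.

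Global minima of BCS with $\Psi=I$ are studied in [13], and the use of separated magnitudes for $t=1$ is developed in [14]. Ye, Kim and Bresler [16] read the BCS log-determinant as a proxy for rank, an idea we use in Theorem 1. Rates for sparse Bayesian updates in the denoising case are compared in [17]. The local rate bound for $\ell_1$ reweighted least squares in [2] depends on a null space constant. We know of no earlier characterization of the solutions attainable by ABCS, or of its rate.

Our proof shows that near $X_0$ the active variances follow Tyler's fixed-point iteration [12] on the rows of $\bar X$, multiplied by $n/t$. Conditions that count points in subspaces are classical for Tyler's estimator [9] and for radial isotropic position [1, 7, 8]. Lemma 1(c) below is a one-sided form of those scaling results. We also use the Stewart–Todd bound for weighted least squares [10, 11].

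## 6 Numerical Examples

The following numbers come from the theorems, not from simulations.

One experiment in [15] uses $m=200$, $k=20$, $t=12$ and $n\le100$. Its rows are almost surely in general position, so $\alpha=k/t<n/t$ and the obstruction cannot appear. At $n=60$, every successful run of (9) has rate $1/3$ if $\lambda>0$ and rate $7/27$ if $\lambda=0$.

Now keep these dimensions but make nine rows parallel, so that $\alpha t=108$. For every $n\le100$ and every $\lambda>0$, all stationary points stay away from $X_0$. At $\lambda=0$ and $n<75$, the iteration fails to converge to $X_0$ from every positive initialization.

Additional data can also hurt. Let $n=100$, let the first snapshot contain ten sources, and let each later snapshot contain only one new source. Then $\alpha=10$. With $t\le9$, the global minimizers recover everything. With $t=11$, the variances of the original ten sources fall to $O(\lambda)$, regardless of their amplitudes.

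## 7 Conclusions

Learning $\Psi$ without constraint turns Bayesian compressive sensing into a sparse plus low-rank decomposition. The arboricity of the sources determines whether the true solution remains attainable and how quickly the iteration approaches it. We have not settled the boundary cases $\alpha=n/t$ and $\rho=1$, and for $t<k$ our convergence guarantee for the iteration is local.

## Appendix: Proofs

Write $g=n/t>1$, and let $F$ be the complement of $\Omega$. When $\lambda=0$ we assume $\Gamma\succ0$.

### A.1 Preliminaries

For a fixed matrix $A$ with rows $a_i$, uniformly in $z_i\ge0$,

$$\log\Big|I+\sum_iz_ia_i^\top a_i\Big|=\int_1^\infty\mathrm{rank}\big[A_{\{i:z_i>\theta\}}\big]\frac{d\theta}\theta+O(1). \tag{11}$$

Indeed, by Cauchy–Binet the determinant is a sum of the products $\prod_{i\in B}z_i$ over independent sets $B$ of rows, with fixed positive coefficients. The greedy algorithm applied to $\{i:z_i>1\}$ finds the largest product, whose logarithm is the integral.

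If $A$ has full column rank and $\gamma$ is positive, define Tyler's map

$$\mathcal T_A(\gamma)_i=a_i(A^\top\Gamma^{-1}A)^{-1}a_i^\top.$$

It is order-preserving and homogeneous of degree one. We abbreviate $\mathcal T=\mathcal T_{\bar X}$.

**Lemma 1.** *(a) The matrix $(A^\top\Gamma^{-1}A)^{-1}A^\top\Gamma^{-1}$ is bounded uniformly over positive diagonal $\Gamma$.*

*(b) $\sum_{i\in B}\mathcal T_A(\gamma)_i/\gamma_i\le\mathrm{rank}[A_B]$, with equality when $B$ contains all rows.*

*(c) If $A$ has no zero row and $0<\beta<1/\alpha(A)$, then $\mathcal T_A(w)\ge\beta w$ for some positive $w$.*

*Proof.* Part (a) is the theorem of [10, 11]. The sum in (b) is the trace of a principal submatrix of the orthogonal projector onto $\mathrm{range}[\Gamma^{-1/2}A]$. That submatrix has eigenvalues in $[0,1]$ and the same rank as $A_B$.

For (c), minimize $\log|\sum z_ia_i^\top a_i|-\beta\sum\log z_i$ over $z_i\ge1$. On this set the matrix dominates $A^\top A$, so adding $I$ changes its log-determinant by $O(1)$. By (11) and (4), the objective is at least $(1/\alpha(A)-\beta)\sum\log z_i-O(1)$. A minimizer therefore exists. All partial derivatives there are nonnegative, which is the claim for $w_i=1/z_i$. ∎

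Now define

$$p_i=\phi_i^\top\Sigma^{-1}\phi_i,\quad q_i=\phi_i^\top\Sigma^{-1}YW^{-1}Y^\top\Sigma^{-1}\phi_i,\quad h_i=\gamma_ip_i,\quad e_i=\gamma_iq_i.$$

The ratio $q_i/p_i\in[0,1]$ is the squared cosine between $\Sigma^{-1/2}\phi_i$ and $\mathrm{range}[\Sigma^{-1/2}Y]$. Direct computation gives

$$\partial\mathcal L/\partial\gamma_i=t(p_i-gq_i),\qquad \gamma_i^+=s_i+g\gamma_ie_i=\gamma_i(1-h_i+ge_i). \tag{12}$$

Since $\sum h_i=n-\lambda\,\mathrm{tr}\,\Sigma^{-1}$ and $\sum e_i\le t$, we have

$$\sum_i(ge_i-h_i)\le\lambda\,\mathrm{tr}\,\Sigma^{-1}. \tag{13}$$

Let $\gamma_{(j)}$ be the $j$-th largest variance. Let $\bar\gamma$ and $\underline\gamma$ be the largest and smallest variances on $F$, and put

$$\mu=\min_{i\in\Omega}\gamma_i,\qquad M=\lambda+\bar\gamma,\qquad \epsilon=M/\mu,\qquad \tau=\lambda+\gamma_{(n+1)}.$$

Let $\tau_i$ be $\lambda$ plus the $n$-th largest of $\{\gamma_j:j\ne i\}$. Because $k<n$, we have $\tau\le\tau_i\le\lambda+\gamma_{(n)}\le M$.

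Set $\Sigma_{-i}=\Sigma-\gamma_i\phi_i\phi_i^\top$ and $\sigma_i=1/(\phi_i^\top\Sigma_{-i}^{-1}\phi_i)$. Then

$$1/p_i=\gamma_i+\sigma_i,\qquad c\tau_i\le\sigma_i\le C\tau_i,\qquad \mathrm{tr}\,\Sigma^{-1}\le C/(\lambda+\gamma_{(n)}). \tag{14}$$

The identity is the Sherman–Morrison formula. The spark condition gives $\Sigma_{-i}\succeq c\tau_iI$ and $\Sigma\succeq c(\lambda+\gamma_{(n)})I$. For the upper bound on $\sigma_i$, take a unit normal $u$ to the $n-1$ other columns of largest variance. Then $|\phi_i^\top u|\ge c$ and $u^\top\Sigma_{-i}u\le m\tau_i$, and Cauchy–Schwarz gives the bound.

For each $i$, either $\tau_i=\tau$ or $\gamma_i\le\tau$. Hence

$$s_i=\frac{\gamma_i\sigma_i}{\gamma_i+\sigma_i}\le C\tau. \tag{15}$$

Finally, write $\Delta=X_0-\hat X$, with rows $\Delta_i$, and $\delta=\|\Delta\|_{\mathcal F}$.

**Lemma 2.** *(a) If $\mu>0$, then $\delta\le C\tau/\mu\le C\epsilon$.*

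*(b) If $\epsilon\le c$, then $\gamma_i^+=(1+O(\epsilon))\,g\,\mathcal T(\gamma_\Omega)_i$ for $i\in\Omega$.*

*(c) If $\delta\le c$, then $\mu>0$, $\lambda\le C\delta\mu$, and $e_j\le C\delta$ for $j\in F$. If also $m\ge n+k$, then $\underline\gamma\le C\delta\mu$.*

*Proof.* Put $U=\Sigma^{-1}Y$, so that $\hat X=\Gamma\Phi^\top U$ and $\Phi\Delta=\lambda U$. If $\mu>0$, the rows of $X_0$ and $\hat X$ with $\gamma_j=0$ vanish, and we read $\Gamma^{-1}$ as a pseudo-inverse. Let $W_0=X_0^\top\Gamma^{-1}X_0\preceq(C/\mu)I$. From $W=X_0^\top\Gamma^{-1}\hat X$ and $\hat X^\top\Gamma^{-1}\Delta=\lambda U^\top U$ we obtain

$$D\triangleq W_0-W=X_0^\top\Gamma^{-1}\Delta=\Delta^\top\Gamma^{-1}\Delta+\lambda U^\top U. \tag{16}$$

(a) Let $T$ index the $n$ largest variances. For any vector $v$ we have $\Phi_T\Delta_Tv=\lambda Uv-\Phi_{T^c}\Delta_{T^c}v$, and $\Phi_T$ is invertible. The last expression in (16) therefore gives

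$$\|\Delta v\|^2\le C\tau\,v^\top Dv.$$

The preceding expression gives $v^\top Dv\le\|\Delta v\|\,(v^\top W_0v/\mu)^{1/2}$. Combining the two,

$$\Delta^\top\Delta\preceq C(\tau^2/\mu)W_0,\qquad 0\preceq D\preceq C(\tau/\mu)W_0. \tag{17}$$

The first inequality proves (a).

(b) We have $\mathcal T(\gamma_\Omega)_i=\|x_iW_0^{-1/2}\|^2\ge c\mu$. By (17), $\|\Delta_iW_0^{-1/2}\|^2\le C\epsilon^2\mu$ and $(1-C\epsilon)W_0\preceq W\preceq W_0$. Hence $\hat x_iW^{-1}\hat x_i^\top=(1+O(\epsilon))\mathcal T(\gamma_\Omega)_i$. Also $s_i\le C\epsilon\mu$ by (15).

(c) For an index $i$ attaining $\mu$, we have $c\le\|\hat x_i\|\le\mu\|U\|$. Thus $\mu>0$ and $\|U\|\ge c/\mu$. The bound on $\lambda$ follows from $\lambda U=\Phi\Delta$. If $|F|\ge n$, then $\delta\ge\|\Gamma_F\Phi_F^\top U\|\ge c\underline\gamma\|U\|$, which bounds $\underline\gamma$.

Lemma 1(a) and (16) give $\mathrm{tr}[W_0^{-1}D]\le C\delta$. For small $\delta$ it follows that $W\succeq W_0/2$. For $j\in F$ with $\gamma_j>0$, we conclude that

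$$e_j=\Delta_jW^{-1}\Delta_j^\top/\gamma_j\le\mathrm{tr}[W^{-1}D]\le C\delta.\qquad∎$$

### A.2 Proof of Theorem 1

For a set $T$ of columns, define

$$r(T)=\mathrm{rank}[\,Y\ \ \Phi_T\,]-\mathrm{rank}[\Phi_T],\qquad J(T)=\min(|T|,n)+g\,r(T).$$

The least rank of $Y-\Phi X$ over $X$ supported in $T$ is $r(T)$. Since $J(\Omega)=k<n$, it follows that $\min J=J^*$, and that the minimizers of $J$ are exactly the supports of solutions of (3).

Let $N$ be an orthonormal basis of $\mathrm{range}[Y]^\perp$. Jacobi's identity $|W|=|Y^\top Y|\,|N^\top\Sigma N|/|\Sigma|$ gives

$$\mathcal L=n\log|N^\top(\Sigma/\lambda)N|-(n-t)\log|\Sigma/\lambda|+\text{const}.$$

Apply (11) to both terms, using $\mathrm{rank}[N^\top\Phi_T]=\min(|T|,n)+r(T)-t$. With $T_\theta=\{i:\gamma_i>\theta\}$, we get uniformly on $\mathcal K$ that

$$\mathcal L(\Gamma)=t\int_\lambda^1\big(J(T_\theta)-n\big)\frac{d\theta}\theta+O(1). \tag{18}$$

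The indicator of an optimal support minimizes the integral, which proves (I). Since $J$ takes finitely many values, at a minimizer of $\mathcal L$ the levels $\theta$ with $J(T_\theta)>J^*$ have $d\theta/\theta$-measure $O(1)$.

In (II), these levels include $[\max(\gamma_i,\lambda),1]$ for $i\in T$, and $[\lambda,\gamma_i)$ for $i\notin T$. Both bounds follow.

In (III), $J^*<k$, so no superset of $\Omega$ is optimal and $\mu\le C\lambda$. For $i$ attaining $\mu$, we have $\hat x_i=(\mu/\lambda)\phi_i^\top\Phi\Delta$. Thus $\|x_i\|-\delta\le C\delta$, so $\delta\ge c$.

For the noisy case, note that $\lambda I\preceq\Sigma\preceq(m+1)I$ on $\mathcal K$. For unit $v$ and small $\lambda$, the quantities $\|\Sigma^{-1/2}Yv\|$ and $\|\Sigma^{-1/2}(Y+\mathcal E)v\|$ are at least $c$ and differ by at most $K$. The two versions of $W$ are therefore within constant factors of each other, and (18) is unchanged. The last inequality in (III) becomes $\|x_i\|-\delta\le C(\delta+\sqrt\lambda)$. ∎

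### A.3 Proofs of Theorem 2 and Corollary 1

(I) Let $T\ne\Omega$. If $|T|>k$, then $J(T)>k$. Otherwise $B=\Omega\setminus T$ is nonempty. If in addition $|T\cup\Omega|\le n$, the columns involved are independent, so $r(T)=\mathrm{rank}[\bar X_B]$ and

$$J(T)\ge|T|+g|B|/\alpha>|T|+|B|\ge k.$$

Thus $\Omega$ strictly minimizes $J$ among its subsets and supersets.

Minimize $\mathcal L$ over the part of $\mathcal K$ where $\bar\gamma\le\sqrt\lambda\le\mu$. There every $T_\theta$ is a subset or a superset of $\Omega$. The argument following (18) gives $\mu\ge c$ and $\bar\gamma\le C\lambda$. The added constraints are inactive for small $\lambda$, so this is a local minimizer on $\mathcal K$. Lemma 2(a) gives $\delta\le C\lambda$.

For the global claim, it remains to treat $|T|\le k$ with $|T\cup\Omega|>n$. The spans of $\Phi_T$ and $\Phi_\Omega$ then meet in dimension $|T|+k-n$. If $2k<n+t$, this gives

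$$r(T)\ge n+t-k-|T|\ge k+1-|T|,$$

so again $J(T)>k$. Apply Theorem 1(II) and Lemma 2(a).

(II) By (12), the hypothesis says $h_i\le ge_i$, and hence $\gamma^+\ge\gamma$. Suppose $\delta$ is small. For $j\in F$, (14) and Lemma 2(c) give $c\gamma_j/M\le h_j\le C\delta$. Thus $M\le\lambda+C\delta M$, so $M\le2\lambda$. Lemma 2(c) now gives $\epsilon\le C\delta$.

Let $B$ attain (4). By Lemmas 2(b) and 1(b),

$$|B|\le\sum_{i\in B}\gamma_i^+/\gamma_i\le(1+C\delta)\,g|B|/\alpha.$$

Since $\alpha>g$, this bounds $\delta$ from below. ∎

For the corollary, (5) shows that the largest possible value of $\alpha t$ is $\lfloor(k+1)^2/4\rfloor$, attained at $t=\lceil k/2\rceil$. This value exceeds $n$ if $k\ge2\sqrt n$. It is less than $n$ if $k<2\sqrt n-1$, and then also $2k<4\sqrt n-2\le n+1\le n+t$ because $n\ge9$. ∎

### A.4 Proof of Theorem 3

Here $K_1,K_2$ depend only on $\Phi$, $\Omega$ and the row directions. For $i\in\Omega$, let

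$$u_i=\Sigma^{-1/2}\phi_i/\sqrt{p_i},\qquad \omega_i=\sqrt{p_i}\,\|x_i\|.$$

Let $G$ be the Gram matrix of the unit vectors $u_i$. Let $H$ be the orthogonal projector onto the range of the $k\times t$ matrix with rows $\sqrt{p_i}\,x_i$. We claim that for all $i,j\in\Omega$,

$$|H_{ij}|\le K_1\omega_i/\omega_j,\qquad |G_{ij}|\le K_1\sqrt{p_i/p_j}.$$

The first bound is Lemma 1(a) for the matrix of row directions, with weights $\omega_i^2$. For the second, note that $\Sigma^{-1}\phi_i/p_i$ minimizes $\sum_j\gamma_j(\phi_j^\top u)^2+\lambda\|u\|^2$ on the hyperplane $\phi_i^\top u=1$. This is a weighted least squares problem with a fixed full-rank design and a fixed right-hand side. Its solution is bounded by Lemma 1(a), with zero weights handled by continuity. Hence $|\phi_j^\top\Sigma^{-1}\phi_i|\le K_1p_i$, as required.

Take distinct $j,j'\in\Omega$, labeled so that $\|x_j\|\le\nu\|x_{j'}\|$. Using the symmetry of $G$ and $H$, we get $|G_{jj'}|\,\omega_j/\omega_{j'}\le K_1\nu$, and therefore

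$$|G_{jj'}H_{jj'}|\le K_1^2\nu,\qquad |H_{ij}G_{jj'}H_{j'i}|\le K_1^3\nu.$$

The vector $z=\sum_jH_{ji}u_j$ lies in $\mathrm{range}[\Sigma^{-1/2}Y]$. Hence, for every $\Gamma$ and every $i\in\Omega$,

$$q_i/p_i\ge2u_i^\top z-\|z\|^2=2(GH)_{ii}-(HGH)_{ii}\ge H_{ii}-K_2\nu. \tag{19}$$

If $t=k$, then $q_i/p_i=1=H_{ii}$ without any separation.

Fix $\beta\in(1/g,1/\alpha)$, and choose $\nu$ so that $g(\beta-K_2\nu)>1$. Take $w$ from Lemma 1(c) for $\bar X$, and let $i$ maximize $p_iw_i$ over $\Omega$. Then $1/p_\Omega\ge w/(p_iw_i)$ entrywise, so

$$H_{ii}=p_i\,\mathcal T(1/p_\Omega)_i\ge\beta.$$

By (19), $gq_i\ge(1+c)p_i$, and thus $\partial\mathcal L/\partial\gamma_i<0$. At a stationary point this forces $\gamma_i=1$. Consequently $1/(m+1)\le p_i\le1$, and

$$p_j\le w_i/w_j\le C\qquad(j\in\Omega). \tag{20}$$

At a stationary point, every term on the left of (13) is nonnegative, and the $i$-th is at least $c$. By (14), $\gamma_{(n)}\le C\lambda$, so $\tau$ and all $\sigma_j$ are at most $C\lambda$. Now (14) and (20) give $\mu\ge c$ for small $\lambda$. Lemma 2(a) completes the proof. ∎

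### A.5 Proof of Theorem 4

*Step 1: the dynamics when $\epsilon$ is small.* Fix $\eta\in(0,1)$. Constants in this step may depend on $\eta$.

Take $w$ from Lemma 1(c) for $\bar X$, with $\beta=(1-\eta/2)/\alpha$, and put $\mu_-=\min_\Omega\gamma_i/w_i$. Let $\mu_+$ be the geometric mean of $\gamma$ over a set $B$ attaining (4). By Lemma 2(b), for small enough $\epsilon$,

$$\mu_-^+\ge(1-\eta)(g/\alpha)\,\mu_-,\qquad \mu_+^+\le(1+\eta)(g/\alpha)\,\mu_+. \tag{21}$$

The first inequality uses the monotonicity and homogeneity of $\mathcal T$. The second uses Lemma 1(b) and the AM–GM inequality.

We next construct positive quantities $M_-\le M_+$, with $M_+$ comparable to $M$, such that for small enough $\epsilon$,

$$M_+^+\le(1+\eta)\,bM_+,\qquad M_-^+\ge(1-\eta)\,bM_-. \tag{22}$$

By (12) and Lemma 2(a,c), we have $s_j\le\gamma_j^+\le s_j+C\epsilon\gamma_j$ on $F$. If $\lambda>0$, we may therefore take $M_+=M$ and $M_-=\lambda$.

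If $\lambda=0$, use the identity

$$s_j=\min_u\Big\{\gamma_j(1-\phi_j^\top u)^2+\sum_{i\ne j}\gamma_i(\phi_i^\top u)^2\Big\}.$$

For $j\in F$, let $\mathcal S(\gamma_F)_j\ge s_j$ be the same minimum restricted to $u\perp\mathrm{range}[\Phi_\Omega]$. The map $\mathcal S$ is order-preserving and homogeneous of degree one. The unrestricted minimizer has $\mu\|\Phi_\Omega^\top u\|^2\le s_j$, so projecting it onto the restricted subspace moves it by at most $C\sqrt{s_j/\mu}$. The triangle inequality gives

$$\mathcal S(\gamma_F)_j\le(1+C\sqrt\epsilon)^2s_j.$$

Let $A=\Phi_F^\top N_0$, where $N_0$ is an orthonormal basis of $\mathrm{range}[\Phi_\Omega]^\perp$. Then

$$\mathcal S(\gamma_F)_j/\gamma_j=1-\gamma_j\,\mathcal T_A(1/\gamma_F)_j.$$

Any $n-k$ rows of $A$ are independent, so $1/\alpha(A)=(n-k)/(m-k)=1-b$. By Lemma 1(b), the subtracted terms have average $1-b$. By Lemma 1(c), their minimum can be made arbitrarily close to that average. Hence some positive $w'$ satisfies

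$$(1-\eta/2)\,bw'\le\mathcal S(w')\le(1+\eta/2)\,bw'.$$

Now (22) holds with $M_+$ and $M_-$ equal to the maximum and minimum of $\gamma_j/w_j'$ over $F$.

The ratio $M_+/\mu_-$ is comparable to $\epsilon$. By (21) and (22), while $\epsilon$ is small, each step multiplies it by at most $\rho(1+\eta)/(1-\eta)$. The positive ratio $M_-/\mu_+$ is at most $C\epsilon$, and each such step multiplies it by at least $\rho(1-\eta)/(1+\eta)$. Since $\eta$ is arbitrary, we conclude:

- If $\rho<1$ and $\epsilon$ starts below a suitable constant, then $\epsilon_\ell\to0$.
- If $\epsilon_\ell\to0$, then $\epsilon_\ell^{1/\ell}\to\rho$.
- If $\rho>1$, then $\limsup\epsilon_\ell\ge c$.

*Step 2: a persistently small error forces small $\epsilon$.* Suppose $\delta_\ell$ eventually stays below a sufficiently small constant. We show that $\epsilon_\ell\le C\delta_\ell$ for all large $\ell$. Together with Lemma 2(a) and Step 1, this proves (I) and (II).

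By Lemma 2(c), $\gamma_j^+\le s_j+C\delta\gamma_j$ on $F$. If $\bar\gamma\ge\lambda$, then $\sigma_j\le C\bar\gamma$, and the formula in (15) gives

$$\bar\gamma^+\le(1-c_1)\bar\gamma$$

for a constant $c_1\in(0,1)$. If $\bar\gamma<\lambda$, then $\bar\gamma^+\le2\lambda$. So for $\lambda>0$ we eventually have $M\le3\lambda\le C\delta\mu$, as required.

For $\lambda=0$, put $\kappa=\bar\gamma/\underline\gamma$. Lemma 2(c) gives $\mu\ge\underline\gamma$, so $\tau\ge\underline\gamma$. By (14) and (15), there is a constant $C_1$ with

$$\bar\gamma^+\le C_1\tau+C\delta\bar\gamma,\qquad \underline\gamma/\underline\gamma^+\le1+C_1\underline\gamma/\tau.$$

If $\tau\ge(C_1/c_1)\underline\gamma$, then $\kappa^+\le(1-c_1)(1+c_1)\kappa$. Otherwise,

$$\kappa^+\le(1+C_1)\big(C_1^2/c_1+C\delta\kappa\big)\le C+\kappa/2.$$

In both cases $\kappa^+\le(1-c)\kappa+C$. So eventually $\kappa\le C$, and $\epsilon=\kappa\underline\gamma/\mu\le C\delta$.

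*Step 3: global convergence when $t=k$.* For all $j$ we have $\gamma_j^+\le\gamma_j(1+(g-1)h_j)$. Equality holds on $\Omega$, because those columns lie in $\mathrm{range}[Y]$.

Let $P=\sum_j\log(1+\gamma_j)$. Concavity of the logarithm and (13) give

$$P^+-P\le\sum_j\frac{\gamma_j(ge_j-h_j)}{1+\gamma_j}\le\lambda\,\mathrm{tr}\,\Sigma^{-1}+\sum_j\frac{h_j}{1+\gamma_j}\le(\lambda+m)\,\mathrm{tr}\,\Sigma^{-1}.$$

It follows that $\sum_\ell\mathrm{tr}\,\Sigma_\ell^{-1}=\infty$. Otherwise $\Gamma$ would stay bounded, and the terms of this series would be bounded below.

Fix $i\in\Omega$. Since $1/\gamma_i-1/\gamma_i^+\ge(1-1/g)p_i$, the values of $p_i$ are summable along the run. If $\gamma_i/\tau_i$ stayed bounded, (14) would bound $\mathrm{tr}\,\Sigma^{-1}$ by a fixed multiple of $p_i$, a contradiction. So $\gamma_i/\tau_i$ is unbounded.

Whenever $\gamma_i\ge\tau_i$, we have $\tau_i=\tau$. Every $j\ne i$ outside the $n-1$ largest other variances then satisfies $\gamma_j\le\tau\le C\sigma_j$, so $h_j\le1-c$. Therefore $\tau_i^+\le g_1\tau_i$ for a constant $g_1\in[1,g)$.

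On the other hand, (14) shows that $\gamma_i^+/\gamma_i\ge(g+g_1)/2$ once $\gamma_i/\tau_i$ exceeds a constant. From then on $\gamma_i/\tau_i$ grows geometrically. This holds for each $i\in\Omega$, so $\tau/\mu\to0$, and Lemma 2(a) proves (III). ∎

### A.6 Proof of Theorem 5

In terms of $Q=(\Psi^\top\Psi)^{-1}$, the inner problem is to minimize the strictly convex function $\mathrm{tr}[QW]-n\log|Q|$ over $Q\succeq I/R$. Its solution shares eigenvectors with $W$, and has eigenvalue $\max(n/\xi,1/R)$ where $W$ has eigenvalue $\xi$.

(I) On $\mathcal K$ we have $W\succeq cI$. Hence (11) gives

$$\mathcal L_R=tn\log\lambda+t\int_\lambda^1\min(|T_\theta|,n)\frac{d\theta}\theta+\frac{\mathrm{tr}\,W}R+O(1).$$

Let $\theta_*$ be the least $\theta\in[\lambda,1]$ with $r(T_\theta)>0$. Some unit vector $u$ orthogonal to the columns in $T_{\theta_*}$ has $\|Y^\top u\|\ge c$. Since $u^\top\Sigma u\le(m+1)\theta_*$, Cauchy–Schwarz gives $\mathrm{tr}\,W\ge c/\theta_*$.

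For $\theta\in[\lambda,\theta_*)$, uniqueness in (2) implies that either $T_\theta=\Omega$ or $|T_\theta|\ge k+1$. Let $\Lambda$ be the $d\theta/\theta$-measure of the levels of the second kind. Compare a minimizer with the indicator of $\Omega$, at which $\mathrm{tr}\,W\le C$ by (16). This gives

$$t\Lambda+tk\log\theta_*+c/\theta_*\le C.$$

Thus $\theta_*\ge c$ and $\Lambda\le C$. As in Section A.2, it follows that $\mu\ge c$ and $\bar\gamma\le C\lambda$. Apply Lemma 2(a).

(II) By the envelope theorem and $Q\succeq nW^{-1}$,

$$\partial\mathcal L_R/\partial\gamma_i=tp_i-\phi_i^\top\Sigma^{-1}YQY^\top\Sigma^{-1}\phi_i\le\partial\mathcal L/\partial\gamma_i,$$

with equality when $W\preceq nRI$. At a stationary point of $\mathcal L_R$, the index selected in Section A.4 therefore still has $\gamma_i=1$, and (20) holds. Hence $\mathrm{tr}\,W\le C$, with $C$ independent of $R$. For $R\ge C/n$ the two gradients agree at this point. It is then stationary for $\mathcal L$, and Theorem 3 applies. ∎
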